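# Instance-optimal Top-$m$ identification for correlated bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several arms of a bandit can be evaluated on the same random draw, their correlations make them cheaper to compare. We determine how much can be saved. For $K$ jointly Gaussian arms, the cost of finding the $m$ best with risk $\delta$ is governed by the value $H$ of a semidefinite program. As $\delta\to0$, every algorithm needs $(2-o(1))H\ln(1/\delta)$ samples. We give a polynomial-time gap-index algorithm that needs $O((H+K)\ln(1/\delta))$ without knowing the covariance. The constant $H$ never exceeds the pairwise constant known for $m=1$, and can be smaller by a factor of order $K/\ln K$. At fixed $\delta$, learning the covariance adds a term of order $K\sqrt{H\ln(1/\delta)\ln K}$. We show that this term is unavoidable up to $\sqrt{\ln K}$.

## 1 INTRODUCTION

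In fixed-confidence Top-$m$ identification, a learner samples $K$ arms until it can name the $m$ with the largest means, with error probability at most $\delta$. The usual model makes all samples independent. In the *covariance-adaptive* model of Saad, Blanchard and Verzelen (2023), each round produces a random vector with one coordinate per arm. The learner chooses which coordinates to observe and pays one unit for each. The optimal cost for a given mean vector and covariance matrix has remained open, even for $m=1$. We resolve this question for Gaussian arms.

The model describes the comparison of predictors on shared test cases, or of simulated systems on shared random seeds. In such tasks most of the noise often comes from a few latent features of the test case, to which each arm responds differently. No two arms need be close, yet the effect of these features can be measured once and reused in every comparison. We quantify this sharing and show how to learn to exploit it.

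**Related work.** For independent arms, the complexity is a sum of inverse squared gaps, up to logarithms (Kalyanakrishnan et al., 2012; Gabillon et al., 2012). For $m=1$ the lower-order terms are now known too (Aronow et al., 2026; Yao et al., 2026). Procedures based on variances of pairwise differences are classical in simulation (Kim and Nelson, 2001; see Hong et al., 2020).

The closest work is that of Saad et al. (2023). For $m=1$, their cost is of order $\sum_{i\ge2}\max(1,\Lambda_i)$ times a logarithmic factor that includes $\ln(1/\delta)$, where arm 1 is the best and
$$\Lambda_i=\min_{j:\,\mu_j>\mu_i}\frac{\operatorname{Var}(X_i-X_j)}{(\mu_j-\mu_i)^2}.$$
They also consider comparing an arm with a convex combination of others. Their lower bounds are worst-case over classes of instances, and do not give the cost of a given covariance matrix.

Our starting point is the gap-index framework (GIFA) that Réda, Kaufmann and Delahaye-Duriez (2021) developed for linear bandits. It attaches a confidence bound to each *pair* of arms. Their algorithm LinGIFA decides from order statistics of these bounds alone, extending a rule of Gabillon et al. (2012). This suits the present problem, where individual means can be far more expensive to estimate than differences, and each pair gets its own estimator.

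We also borrow the following tools:

- Experimental design for pure exploration (Fiez et al., 2019), and the separation of exploration from verification (Karnin, 2016).
- Telescoping estimators (Giles, 2008) and greedily chosen control variates (Boyaval and Lelièvre, 2010). The allocation of samples among groups of correlated outputs was studied by Schaden and Ullmann (2020) and Croci et al. (2023), using one variable per group.
- Adaptive column selection (Deshpande et al., 2006), the one-step identity behind randomly pivoted Cholesky (Chen et al., 2025), and reweighting by doubling (Clarkson, 1995).

**Contributions.** First, we introduce a complexity constant $H$. It relaxes the allocation problem over all $2^K$ subsets of arms to a semidefinite program in one $K\times K$ matrix. Our main technical result is that this relaxation loses only a universal factor and can be rounded greedily. Second, we combine the rounding with gap indices in an algorithm, CovGIFA, that knows neither the gaps nor the covariance (Section 3). Third, we prove lower bounds for the three $\delta$-dependent terms in its cost (Section 4). Section 5 gives instances on which the gain over pairwise comparisons is almost linear in $K$.

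**Notation.** We write $[K]=\{1,\dots,K\}$, $e_i$ for the canonical vectors, $|v|$ for the Euclidean norm and $\|v\|_\Gamma^2=v^\top\Gamma v$. The operator $\max^k$ returns the $k$-th largest value. The letter $C$ denotes universal constants, which may change between lines.

## 2 SETTING

An instance consists of $\mu\in\mathbb R^K$ and $\Sigma\succ0$. For the analysis we number the arms so that $\mu_1\ge\dots\ge\mu_m>\mu_{m+1}\ge\dots\ge\mu_K$, with $1\le m<K$. The gap of arm $i$ is $\Delta_i=\mu_i-\mu_{m+1}$ if $i\le m$, and $\Delta_i=\mu_m-\mu_i$ otherwise. The smallest gap is $\Delta_{\min}=\mu_m-\mu_{m+1}$.

In each round the learner *queries* a nonempty set $S\subseteq[K]$. A fresh vector $X\sim\mathcal N(\mu,\Sigma)$ is then drawn, and the learner sees $(X_i)_{i\in S}$. The *cost* $N$ is the sum of the sizes of all queries. An algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and returns the $m$ best arms with probability at least $1-\delta$.

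For $\Gamma\succeq0$ and a finite set $\mathcal Z\subset\mathbb R^K$, define
$$H(\Gamma,\mathcal Z)=\inf\{\operatorname{tr}(\Gamma M):\ M\succeq zz^\top\text{ for all }z\in\mathcal Z\}.$$
The complexity constant of the instance is
$$H=H(\Sigma,\mathcal Y),\qquad \mathcal Y=\Big\{\frac{e_i-e_j}{\mu_i-\mu_j}:\ i\le m<j\Big\}.$$

Our algorithm maintains positive numbers $G_1,\dots,G_K$, intended as upper bounds on the gaps. They set the width of the gap indices. Throughout, $\kappa=1/32$.

**Definition 1 (Accurate gap indices).** Given estimates with $\hat\Delta_{i,j}=-\hat\Delta_{j,i}$, let $B_{i,j}=\hat\Delta_{i,j}+\kappa(G_i+G_j)$. The indices $B$ are *accurate* if, for all $i\ne j$,
$$\mu_i-\mu_j\le B_{i,j}\le\mu_i-\mu_j+2\kappa(G_i+G_j).$$

**Remark 1.** If $\Sigma$ is diagonal, then $\sum_i\Sigma_{ii}/\Delta_i^2\le H\le2\sum_i\Sigma_{ii}/\Delta_i^2$, which is the classical complexity. Indeed, every feasible $M$ has $M_{ii}\ge\Delta_i^{-2}$, and $M=2\operatorname{diag}(\Delta_i^{-2})$ is feasible.

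## 3 GAP INDICES FOR CORRELATED ARMS

### 3.1 CovGIFA

The algorithm takes a number $D>0$, intended as an upper bound on $\mu_1-\mu_K$. Correctness does not depend on this bound being valid. The subroutine Indices$(G,\eta)$ returns indices that are accurate with probability at least $1-\eta$.

> **Algorithm 1: CovGIFA**
>
> Set $G_j=D$ for all $j$. For phases $t=1,2,\dots$, with $\eta_t=10^{-4}t^{-2}$:
>
> 1. Compute $B=\text{Indices}(G,\eta_t)$. Let $J$ consist of the $m$ arms $j$ with the smallest values of $\max^m_{i\ne j}B_{i,j}$.
> 2. If $B_{i,j}<-2\kappa(G_i+G_j)$ for all $j\in J$ and $i\notin J$, *verify*: compute $B'=\text{Indices}(G,\delta\eta_t)$, and return $J$ if $B'_{i,j}<0$ for all $j\in J$ and $i\notin J$.
> 3. Replace each $G_j$ by
> $$G_j^+=\min\Big\{G_j,\ \max\big({\max}^m_{i\ne j}B_{i,j},\ {\max}^{K-m}_{i\ne j}B_{j,i}\big)\Big\}.$$

The choice of $J$ is that of LinGIFA. Step 3 uses the same order statistic, together with its mirror image, to bound the unknown gaps.

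### 3.2 Chains of pairs

To compute indices cheaply, we sample a few pairs very often and use them as control variates for the rest.

Fix $\Gamma\succeq0$ and a set $\mathcal Z$ of at most $K^2$ vectors, each with two nonzero coordinates. Let $p$ be a positive probability vector on $\mathcal Z$. Given $z_1,\dots,z_k\in\mathcal Z$, let $P_kz$ be the best approximation of $z$ in their span for $\|\cdot\|_\Gamma$, with $P_0=0$. Put
$$\rho_k=\sum_{z\in\mathcal Z}p_z\|z-P_kz\|_\Gamma^2.$$
A *chain* is built greedily: while $\rho_k>0$, choose $z_{k+1}\in\mathcal Z$ to minimize $\rho_{k+1}$. Each step strictly decreases $\rho_k$, so the vectors $\Gamma^{1/2}z_k$ are linearly independent. Hence $P_k$ is well defined, and there are at most $K$ steps. Once $\rho_k=0$, the sequence $P_k$ stays constant.

We cut the chain into levels $h=0,1,\dots$ at the positions $k_h=12(2^h-1)$. Let $S_h$ be the set of arms appearing in its first $k_{h+1}$ vectors, so that $|S_h|\le48\cdot2^h$. Define
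$$v_h(z)=P_{k_{h+1}}z-P_{k_h}z,\qquad x_h=\sqrt{2^h\rho_{k_h}},\qquad Q=\sum_hx_h,\qquad w_h=2^{-h}Qx_h.$$
The vector $v_h(z)$ is supported on $S_h$, and $w_h$ will be the relative number of queries of $S_h$. Levels with $w_h=0$ have $v_h=0$ and are omitted. We say that the chain *covers* $z$ if
$$\sum_h\|v_h(z)\|_\Gamma^2/w_h\le4.$$

The procedure Design$(\Gamma,\mathcal Z)$ builds $R=\lceil17\ln K\rceil$ chains. It starts with weight 1 on each $z$ and takes $p$ proportional to the weights. After each chain, it doubles the weight of every $z$ that the chain does not cover. We index the chains by $b\in[R]$ and set $\hat H=\max_bQ_b^2$.

**Lemma 1.** *Every $z\in\mathcal Z$ is covered by at least $R/2$ chains, and $\hat H\le529\,H(\Gamma,\mathcal Z)$.* (Proof in Appendix A.)

### 3.3 Computing the indices

The covariance is estimated from a pilot sample, which may contain far fewer than $K$ draws. Such an estimate is reliable only on sparse vectors. We therefore truncate the chains at a depth $d$ that grows with the pilot.

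> **Algorithm 2: Indices$(G,\eta)$**
>
> Let $z_{i,j}=(e_i-e_j)/(G_i+G_j)$ and $\mathcal Z_G=\{z_{i,j}:i<j\}$. Let $L=\ln(K^2/\eta)$ and $c=96/\kappa^2$. Start from the smallest integer $d$ with $2^d\ln K\ge L$.
>
> 1. Let $\nu=\lceil1000\cdot2^d\ln K\rceil$. Make $\nu+1$ queries of $[K]$, and let $\Gamma$ be their unbiased sample covariance. Run Design$(\Gamma,\mathcal Z_G)$. If $cL\hat H>2^d\nu$, increase $d$ by one and repeat this step.
> 2. For each chain $b$ and level $h<d$, make $\lceil cLw_{b,h}/R\rceil$ new queries of $S_{b,h}$, with average $\bar X_{b,h}$. Make $\nu$ new queries of $[K]$, with average $\bar X$.
> 3. For $z=z_{i,j}$, let $\mathcal B$ be the set of chains that cover $z$, and set
> $$\frac{\hat\Delta_{i,j}}{G_i+G_j}=\frac1{|\mathcal B|}\sum_{b\in\mathcal B}\Big(\sum_{h<d}\langle v_{b,h}(z),\bar X_{b,h}\rangle+\langle z-P_{b,k_d}z,\bar X\rangle\Big).\tag{1}$$
> Return the corresponding indices $B$.

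The algorithm uses a number of arithmetic operations polynomial in $K$ and $N$. It never solves the semidefinite program.

## 4 THEORETICAL GUARANTEES

### 4.1 Correctness of CovGIFA

**Lemma 2.** *Indices$(G,\eta)$ terminates almost surely, and its output is accurate with probability at least $1-\eta$.*

**Lemma 3.** *The following hold in every phase.*

*(i) $G_j^+\ge\kappa G_j$ for all $j$.*

*(ii) If $B$ is accurate, then $G_j^+\ge\min(G_j,\Delta_j)$. If moreover $G_j\le2\Delta_j+\varepsilon$ for all $j$, with $\varepsilon\ge0$, then $G_j^+\le2\Delta_j+\varepsilon/8$ for all $j$.*

*(iii) If $B$ is accurate and $G_j\le2\Delta_j+\Delta_{\min}$ for all $j$, then a verification takes place.*

*(iv) If a verification takes place and both $B$ and $B'$ are accurate, then the algorithm stops.*

Both lemmas are proved in Appendix A.

**Theorem 1.** *CovGIFA is $\delta$-correct for every $D>0$.*

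*Proof.* Call a phase *bad* if it computes inaccurate indices, and *good* otherwise. Let $F$ be the number of bad phases. Given the past, phase $t$ is bad with probability at most $2\eta_t$. Hence
$$\mathbb E[4096^F]\le\prod_{t\ge1}(1+8192\,\eta_t)\le4.\tag{2}$$
The numbers $G_j$ never increase. By Lemma 3(ii), after $g$ good phases we have $G_j\le2\Delta_j+8^{-g}D$. By (iii) and (iv), there are at most $P+F$ phases and at most $1+F$ verifications, where
$$P=1+\max\{0,\lceil\log_8(D/\Delta_{\min})\rceil\}.$$
In particular, the algorithm stops almost surely.

If it returns $J\ne[m]$, then some $i\notin J$ and $j\in J$ satisfy $\mu_i-\mu_j>0>B'_{i,j}$. The last $B'$ was then inaccurate. This has probability at most $\sum_t\delta\eta_t\le\delta$. ∎

### 4.2 Sample complexity results

Define
$$\Phi(L)=HL+K\sqrt{HL\ln K}+KL.$$

**Theorem 2.** *If $D\ge\mu_1-\mu_K$, the cost of CovGIFA satisfies*
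$$\mathbb E[N]\le C\,\Phi(\ln(1/\delta))+C\,P\,\Phi(\ln(KP)).$$
*In particular, $\limsup_{\delta\to0}\mathbb E[N]/\ln(1/\delta)\le C(H+K)$.*

The next two theorems account for the three terms of $\Phi$. They are proved in Appendix B.

**Theorem 3.** *Let $\delta\le1/16$. On every instance, every $\delta$-correct algorithm satisfies*
$$\text{(i)}\quad\mathbb E[N]\ge2H\ln\frac1{2.4\delta},\qquad\qquad\text{(ii)}\quad\mathbb E[N]\ge\sum_{i=1}^K\frac{2\ln(1/(2.4\delta))}{\ln\big(1+\Delta_i^2(\Sigma^{-1})_{ii}\big)}.$$
*Bound (i) holds even if $\Sigma$ is given to the algorithm.*

**Theorem 4.** *Let $m=1$ and $\delta\le1/16$, and let $r\ge\max(20,2\ln(4K))$ be an integer. For every $\delta$-correct algorithm, there is an instance with $\mu=e_1$ such that*
$$H\ln(1/\delta)\le9r^2\qquad\text{and}\qquad\mathbb E[N]\ge Kr/160.$$

| Result | Range of $m$ | Covariance | Coefficient of $\ln(1/\delta)$ as $\delta\to0$ |
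|---|---|---|---|
| Saad et al. (2023), pairwise | $m=1$ | unknown | $O(K+\sum_{i\ge2}\Lambda_i)$ |
| **CovGIFA** (Theorem 2) | any | unknown | $O(K+H)$ |
| **CovGIFA** (Section 4.4) | any | known | $O(H)$ |
| **Lower bound** (Theorem 3) | any | known or unknown | $\ge2H$ |

*Table 1: Sample complexity with correlated Gaussian arms. New results are in bold.*

### 4.3 Proof of the upper bound

Theorem 2 needs two more lemmas, both proved in Appendix A. The first bounds the cost of one call. The second compares the accuracy requested by the algorithm with the accuracy that the instance requires.

**Lemma 4.** *Let $H_G=H(\Sigma,\mathcal Z_G)$ and $L=\ln(K^2/\eta)$. The expected cost of Indices$(G,\eta)$ is at most $C\big(H_GL+K\sqrt{H_GL\ln K}+KL\big)$.*

**Lemma 5.** *If $\theta>0$ and $G_j\ge\theta\Delta_j$ for all $j$, then $H_G\le H/\theta^2$.*

*Proof of Theorem 2.* Initially $G_j=D\ge\Delta_j$. By Lemma 3(i) and (ii), $G_j\ge\kappa^F\Delta_j$ throughout the run. By Lemmas 4 and 5, the conditional expected cost of a call, given the history at its start, is therefore at most $C\kappa^{-2F}\Phi(L)$.

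There are at most $P+F\le P(1+F)$ calls in step 1, each with $L\le C(1+F)\ln(KP)$. There are at most $1+F$ verifications, for which $L$ is larger by $\ln(1/\delta)$. The function $\Phi$ is increasing and subadditive, and $\Phi(aL)\le a\Phi(L)$ for $a\ge1$. Summing the conditional expected costs gives
$$\mathbb E[N]\le C\,\mathbb E\big[\kappa^{-2F}(1+F)^2\big]\,\big(\Phi(\ln(1/\delta))+P\,\Phi(\ln(KP))\big).$$
Since $\kappa^{-2F}(1+F)^2\le4096^F$, the result follows from (2). ∎

### 4.4 Discussion

On every instance with $H\ge K$, CovGIFA is optimal up to a universal constant as $\delta\to0$. If also $H\ln(1/\delta)\ge K^2$, it is optimal up to logarithmic factors at that value of $\delta\le1/16$.

If $\Sigma$ is known, we can skip the pilot, take $\Gamma=\Sigma$ and use all levels. The last term of (1) then vanishes. Only levels with $k_h<K$ occur, so rounding up the query counts costs $O(K\ln K)$ per call. The same proof gives
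$$\mathbb E[N]\le CH\ln(1/\delta)+CP\big(H\ln(KP)+K\ln K\big).$$
Now take $\delta=1/16$ and $r=\lceil\sqrt K\rceil$ in Theorem 4, with $K$ large. These instances cost $O(K\ln K)$ when $\Sigma$ is known. An algorithm that must learn $\Sigma$ pays $\Omega(K^{3/2})$ on one of them.

Finally, for $m=1$ we always have $H\le\sum_{i\ge2}\Lambda_i$. To see this, let $j(i)$ attain the minimum in $\Lambda_i$, and put $u_i=(e_{j(i)}-e_i)/(\mu_{j(i)}-\mu_i)$. Following the path $i,j(i),j(j(i)),\dots$ to arm 1 writes each element of $\mathcal Y$ as a convex combination of the $u_i$. Hence $M=\sum_iu_iu_i^\top$ is feasible, and $\operatorname{tr}(\Sigma M)=\sum_i\Lambda_i$.

## 5 FACTOR INSTANCES

Let $m=1$, $\mu=\Delta e_1$ and
$$X_i=\mu_i+\langle a_i,Z\rangle+\sigma\xi_i,\qquad a_1=0,\tag{3}$$
where $Z\in\mathbb R^r$ and $\xi\in\mathbb R^K$ are independent standard Gaussian vectors. Lemma 6 in Appendix C shows that
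$$H\le\big(2r\max_i|a_i|^2+4K\sigma^2\big)/\Delta^2.$$

Take $r=\lceil16\ln K\rceil$ and $\sigma^2=1/K$. Choose unit vectors $a_2,\dots,a_K$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Then $H=O(\Delta^{-2}\ln K)$, whereas $\Lambda_i\ge\Delta^{-2}$ for every $i\ge2$. For $\Delta\le K^{-1/2}$, our coefficient in Table 1 is smaller than the pairwise one by a factor of order $K/\ln K$.

Convex combinations do not remove this factor. If $u$ is a probability vector on the arms other than $i\ge2$, then
$$\operatorname{Var}(X_i-\langle u,X\rangle)\ge\Big\langle a_i,\ a_i-\sum_ju_ja_j\Big\rangle^2\ge\frac14,$$
while the difference of means is at most $\Delta$. So any bound that charges each arm for its own comparison is of order at least $K/\Delta^2$.

## 6 DISCUSSION

A single semidefinite program gives the high-confidence cost of Top-$m$ identification with correlated Gaussian arms, up to a universal factor and an additive $K\ln(1/\delta)$. Some gaps remain:

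- That additive term is matched only up to the logarithm in Theorem 3(ii).
- Theorem 4 is a worst-case statement. On instances with few hard arms and moderate $\delta$, pairwise elimination can have a smaller bound than ours.
- The $\delta$-free term carries a factor $P\ln(KP)$, and our constants are large.
- Lemma 2 uses Gaussianity. Bounded rewards would need a different treatment of rare deviations.

## A UPPER BOUNDS

The standard facts (F1) to (F4) are stated in Appendix C.

### Proof of Lemma 1

Fix one chain, with weights $p$. Let $A$ be the matrix with columns $\sqrt{p_z}\,\Gamma^{1/2}z$. Let $s_1\ge s_2\ge\cdots$ be its singular values, padded with zeros. Put $\|s\|_1=\sum_is_i$ and $\tau_r=\sum_{i>r}s_i^2$.

**1. The nuclear norm is at most $\sqrt{H(\Gamma,\mathcal Z)}$.** Write the compact singular value decomposition as $A=U\operatorname{diag}(s)V^\top$. Let $o_z$ be the columns of $UV^\top$, so that $\sum_zo_zo_z^\top=UU^\top\preceq I$. For every feasible $M$, Cauchy–Schwarz gives
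$$\|s\|_1^2=\Big(\sum_z\sqrt{p_z}\,\langle\Gamma^{1/2}o_z,z\rangle\Big)^2\le\sum_zo_z^\top\Gamma^{1/2}M\Gamma^{1/2}o_z\le\operatorname{tr}(\Gamma M).$$

**2. One greedy step.** Suppose $\rho_k>0$. Let $g_z=\Gamma^{1/2}(z-P_kz)$ and $E=\sum_zp_zg_zg_z^\top$, so that $\operatorname{tr}E=\rho_k$. Appending a vector $z$ with $g_z\ne0$ decreases $\rho_k$ by $g_z^\top Eg_z/|g_z|^2$. The average of these decreases under the weights $p_z|g_z|^2/\rho_k$ is $\operatorname{tr}(E^2)/\rho_k$. The greedy choice does at least as well.

We have $E=\Pi AA^\top\Pi$ for an orthogonal projection $\Pi$. So the $i$-th eigenvalue of $E$ is at most $s_i^2$. If $\rho_k\ge2\tau_r$, the $r$ largest eigenvalues of $E$ therefore sum to at least $\rho_k/2$, and $\operatorname{tr}(E^2)\ge\rho_k^2/(4r)$. Thus
$$\rho_k\ge2\tau_r\quad\Longrightarrow\quad\rho_{k+1}\le\big(1-1/(4r)\big)\rho_k.$$

**3. Summing over levels.** Level $h$ has $12r$ steps, with $r=2^h$. Since $\rho_k$ is nonincreasing and $e^{-3}\le1/18$, we get $\rho_{k_{h+1}}\le2\tau_{2^h}+\rho_{k_h}/18$. Hence
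$$x_{h+1}\le2\sqrt{2^h\tau_{2^h}}+x_h/3.$$
Grouping the singular values in dyadic blocks gives $\sqrt{\tau_{2^h}}\le\sum_{l\ge h}2^{l/2}s_{2^l}$. Therefore
$$\sum_{h\ge0}\sqrt{2^h\tau_{2^h}}\le\frac1{1-2^{-1/2}}\sum_{l\ge0}2^ls_{2^l}\le7\|s\|_1,$$
where we used $\sum_l2^ls_{2^l}\le2\|s\|_1$. Also $x_0\le\|s\|_1$. Summing the recursion gives $Q\le15\|s\|_1+Q/3$, so $Q\le23\|s\|_1$. With step 1, this bounds $\hat H$.

**4. Coverage.** We have $\sum_zp_z\|v_h(z)\|_\Gamma^2\le\rho_{k_h}$ and $\rho_{k_h}/w_h=x_h/Q$. So the $p$-average of $\sum_h\|v_h(z)\|_\Gamma^2/w_h$ is at most 1. By Markov's inequality, the uncovered vectors have $p$-mass at most $1/4$. Each chain thus multiplies the total weight by at most $5/4$.

A vector missed by more than $R/2$ chains would force $2^{R/2}<K^2(5/4)^R$. This is impossible, because $17\ln(4\sqrt2/5)>2$. ∎

### Proof of Lemma 2

Termination follows from the finite expected cost in Lemma 4, whose proof does not use the present lemma.

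Consider the pilot at depth $d$, and let $s=24\cdot2^d$. Then $\nu\ge16s$. For a set $S$ of size $\min(s,K)$, write $\Sigma_S$ and $\Gamma_S$ for the principal submatrices. The matrix $\nu\,\Sigma_S^{-1/2}\Gamma_S\Sigma_S^{-1/2}$ is distributed as $W^\top W$, with $W$ a standard Gaussian matrix of size $\nu\times|S|$. Apply (F1) with $u=\sqrt\nu/4$ and take a union bound over $S$. This gives
$$\|v\|_\Sigma^2\le4\|v\|_\Gamma^2\quad\text{for all $v$ with at most $s$ nonzero coordinates},\tag{4}$$
except with probability $K^se^{-\nu/32}\le\exp(-7\cdot2^d\ln K)$. The first depth has $2^d\ln K\ge L\ge1$. So these probabilities sum over $d$ to at most $e^{-L}$.

Now condition on the pilots, and assume (4) at the accepted depth. The right side of (1) is Gaussian, and its mean telescopes to $\langle z,\mu\rangle$. All the vectors $v_{b,h}(z)$ with $h<d$, and all the remainders $z-P_{b,k_d}z$, have at most $2k_d+2\le s$ nonzero coordinates.

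The averages $\bar X_{b,h}$ are independent. Their contribution to the variance is at most
$$\frac1{|\mathcal B|^2}\sum_{b\in\mathcal B}\sum_{h<d}\frac{4R\,\|v_{b,h}(z)\|_\Gamma^2}{cL\,w_{b,h}}\le\frac{16R}{cL|\mathcal B|}\le\frac{32}{cL}.$$
Within a chain, the increments $v_{b,h}(z)$ are $\Gamma$-orthogonal and the final residual has zero $\Gamma$-norm. Also $w_{b,h}\le2^{-h}\hat H$. So for $b\in\mathcal B$,
$$\|z-P_{b,k_d}z\|_\Gamma^2=\sum_{h\ge d}\|v_{b,h}(z)\|_\Gamma^2\le4\cdot2^{-d}\hat H.$$
By (4), convexity of $\|\cdot\|_\Sigma^2$ and the acceptance test, $\bar X$ contributes at most $16\hat H/(2^d\nu)\le16/(cL)$.

The total variance is thus at most $48/(cL)=\kappa^2/(2L)$. The error in (1) exceeds $\kappa$ in absolute value with probability at most $2e^{-L}$. Summing over pairs, the failure probability is at most $(K(K-1)+1)e^{-L}\le\eta$. ∎

### Proof of Lemma 3

**(i)** Among the $K-1$ arms $i\ne j$, at most $m-1$ have $B_{i,j}$ above the first order statistic in step 3. At most $K-m-1$ have $B_{j,i}$ above the second. So some $i$ has neither property. The two statistics then sum to at least $B_{i,j}+B_{j,i}=2\kappa(G_i+G_j)$, and the larger is at least $\kappa G_j$.

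**(ii)** If $j>m$, the $m$ best arms $i$ satisfy $B_{i,j}\ge\Delta_j$. If $j\le m$, the $K-m$ worst arms $i$ satisfy $B_{j,i}\ge\Delta_j$. This proves the lower bound.

For the upper bound, accuracy gives $B_{i,j}\le\mu_i-\mu_j+(\Delta_i+\Delta_j+\varepsilon)/8$. We consider three cases:

- If $j\le m<i$, then $\mu_i-\mu_j\le-\Delta_i$.
- If $i,j>m$, then $\mu_i-\mu_j=\Delta_j-\Delta_i$.
- If $i=m<j$, then $\mu_i-\mu_j=\Delta_j$ and $\Delta_i\le\Delta_j$.

In each case $B_{i,j}\le2\Delta_j+\varepsilon/8$. For any $j$, these cases leave out only $m-1$ arms $i\ne j$. Hence $\max^m_{i\ne j}B_{i,j}\le2\Delta_j+\varepsilon/8$. The second order statistic is handled by replacing $(\mu,m)$ with $(-\mu,K-m)$, which preserves the gaps.

**(iii)** Let $j\le m<i$ and $\gamma=\mu_j-\mu_i$. Since $\gamma\ge\max(\Delta_i,\Delta_j)$, we have $G_i+G_j\le6\gamma$. Hence
$$B_{i,j}\le-\gamma+2\kappa(G_i+G_j)<-2\kappa(G_i+G_j).$$
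So $\max^m_{i\ne j}B_{i,j}$ is negative for $j\le m$. It is positive for $j>m$, by the proof of (ii). Thus $J=[m]$ and the test in step 2 passes.

**(iv)** For $j\in J$ and $i\notin J$,
$$B'_{i,j}\le\mu_i-\mu_j+2\kappa(G_i+G_j)\le B_{i,j}+2\kappa(G_i+G_j)<0.\qquad∎$$

### Proof of Lemma 4

Let $\hat H_d$ and $\nu_d$ be the values of $\hat H$ and $\nu$ at depth $d$. By Lemma 1, $\hat H_d\le529\operatorname{tr}(\Gamma M)$ for every feasible $M$. Since $\mathbb E\Gamma=\Sigma$, we get $\mathbb E\hat H_d\le529H_G$.

Let $d_0$ be the first depth and $d_*$ the accepted one. Let $d_1\ge d_0$ be the first depth with $2^{d_1}\nu_{d_1}\ge4\cdot529\,cLH_G$. By minimality of $d_0$ and $d_1$,
$$2^{d_1}\ln K\le2L+C\sqrt{H_GL\ln K}.$$
The pilots are independent. By Markov's inequality, each depth $d\ge d_1$ is rejected with probability at most $1/4$. Hence $\mathbb E[2^{d_*}]\le2^{d_1+1}$.

The pilots and the queries defining $\bar X$ cost at most $CK2^{d_*}\ln K$ in total. The other queries cost at most
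$$\sum_{b=1}^R\sum_{h<d_*}48\cdot2^h\Big(\frac{cLw_{b,h}}R+1\Big)\le48cL\hat H_{d_*}+48R\,2^{d_*},$$
because $\sum_h2^hw_{b,h}=Q_b^2$. Given $d_*=d$, the variable $\hat H_d$ is conditioned to lie below a fixed threshold. This cannot increase its mean, so $\mathbb E\hat H_{d_*}\le529H_G$. Adding the bounds proves the lemma. ∎

### Proof of Lemma 5

Let $M$ be feasible for $\mathcal Y$. Fix $f\in\mathbb R^K$ and put $a=\sqrt{f^\top Mf}$. For $i\le m<j$,
$$|f_i-f_j|\le a(\mu_i-\mu_j)\le a(\Delta_i+\Delta_j).$$
The bound $|f_i-f_j|\le a(\Delta_i+\Delta_j)$ also holds for the other pairs. For $i,j\le m$, use the triangle inequality through arm $m+1$. For $i,j>m$, go through arm $m$. Hence $\langle z_{i,j},f\rangle^2\le f^\top Mf/\theta^2$, and $M/\theta^2$ is feasible for $\mathcal Z_G$. ∎

## B LOWER BOUNDS

### Proof of Theorem 3

We may assume $\mathbb E[N]<\infty$. Let $n_S$ be the expected number of queries of $S$, and put $\ell=\ln(1/(2.4\delta))$. If an alternative below has tied means, we perturb them and pass to the limit in (F3).

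**(i)** Let $M=\sum_Sn_S\Sigma_S^{-1}$, where each inverse is padded with zeros to size $K\times K$. Then
$$\operatorname{tr}(\Sigma M)=\sum_Sn_S|S|=\mathbb E[N].$$
Take $y\in\mathcal Y$ and $f$ with $\langle y,f\rangle>1$. Since $\langle y,\mu\rangle=1$, the mean vector $\mu-f$ reverses the pair that defines $y$. Its top set is therefore not $[m]$. Fact (F3), applied to $(\mu-f,\Sigma)$, gives $f^\top Mf\ge2\ell$. By homogeneity, $M\succeq2\ell\,yy^\top$. So $M/(2\ell)$ is feasible, and $\mathbb E[N]\ge2\ell H$.

**(ii)** Fix an arm $i$ and $u>\Delta_i$. Add to $X_i$ an independent $\mathcal N(\pm u,u^2)$ variable, with the minus sign if $i\le m$ and the plus sign otherwise. This changes the top set and leaves the joint law of the other arms unchanged.

The original conditional variance of $X_i$ given the other arms is $v=1/(\Sigma^{-1})_{ii}$. The divergence between the full vectors is therefore
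$$\mathrm{KL}\big(\mathcal N(0,v)\,\|\,\mathcal N(u,v+u^2)\big)=\tfrac12\ln(1+u^2/v).$$
A query containing $i$ has at most this divergence, and other queries have none. By (F3), $\sum_{S\ni i}n_S\ge2\ell/\ln(1+u^2/v)$. Let $u\downarrow\Delta_i$ and sum over $i$. ∎

### Proof of Theorem 4

Let $L=\ln(1/\delta)$. Use model (3) with $\sigma^2=r^2/(4KL)$, and draw $a_2,\dots,a_K$ independently from $\mathcal N(0,I_r/L)$. Let $\mathbb P_1$ be the law of the run with $\mu=e_1$, averaged over these loadings. For $i\ge2$, define $\mathbb P_i$ in the same way with $\mu=e_1+2e_i$.

Let $\mathcal G$ be the event that $\max_i|a_i|^2\le4r/L$. By (F4), $\mathbb P_1(\mathcal G^c)\le Ke^{-r/2}\le1/4$. On $\mathcal G$, Lemma 6 gives $H\le9r^2/L$.

Fix $i\ge2$. Let $N_i$ be the number of queries containing $i$, and let $n=\lfloor r/20\rfloor$. Consider the history of the run, stopped just before any $(n+1)$-th such query. Augment it with the factor vector $Z$ of each round.

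Let $W$ be the $n\times r$ matrix whose rows are the factor vectors of the first $n$ queries containing $i$. If there are fewer, complete it with independent standard Gaussian rows. Each query is chosen before its factor vector is drawn, so $W$ is a standard Gaussian matrix.

Given the augmented history, the loadings of different arms remain independent, because both the prior and the likelihood factorize over arms. So only observations of arm $i$ contribute to the divergence between $\mathbb P_1$ and $\mathbb P_i$. Given the past and the current factor vector, the $k$-th such observation follows the conditional law of the $k$-th coordinate of
$$\mathcal N(\mu_i\mathbf 1,\Omega),\qquad\Omega=WW^\top/L+\sigma^2I_n,$$
given the first $k-1$ coordinates. The divergence between these conditional laws, for $\mu_i=0$ and $\mu_i=2$, depends only on the first $k$ rows of $W$. Its sum over $k\le n$ is $2\,\mathbf 1^\top\Omega^{-1}\mathbf 1$. By the chain rule and (F2), the divergence between the stopped histories is at most
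$$2L\,\mathbb E\big[\mathbf 1^\top(WW^\top)^{-1}\mathbf 1\big]=\frac{2Ln}{r-n-1}\le\frac L9.$$

The event that $N_i\le n$ and arm 1 is returned is determined by the stopped history. It has probability at most $\delta$ under $\mathbb P_i$. Let $q$ be its probability under $\mathbb P_1$. Data processing gives $qL-\ln2\le L/9$. Since $L\ge4\ln2$, we get $q\le13/36$. Hence
$$\mathbb P_1(N_i\le n)\le q+\delta<1/2.$$
It follows that $\mathbb P_1(\{N_i\ge r/20\}\cap\mathcal G)\ge1/4$. Summing over $i\ge2$,
$$\mathbb E_1[N\mathbf 1_{\mathcal G}]\ge(K-1)r/80\ge Kr/160.$$
Some choice of loadings in $\mathcal G$ therefore has expected cost at least $Kr/160$. ∎

## C TECHNICAL LEMMAS

We use four standard facts.

**(F1)** (Davidson and Szarek, 2001, Theorem II.13.) Let $W$ be a $\nu\times s$ standard Gaussian matrix with $\nu\ge s$, and let $u\ge0$. Its smallest singular value is at least $\sqrt\nu-\sqrt s-u$ with probability at least $1-e^{-u^2/2}$.

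**(F2)** (Inverse Wishart mean.) If $W$ is an $n\times r$ standard Gaussian matrix and $r>n+1$, then $\mathbb E[(WW^\top)^{-1}]=I_n/(r-n-1)$.

**(F3)** (Kaufmann et al., 2016, Lemma 1, with each subset treated as an arm.) Let an algorithm be $\delta$-correct on two instances with different top sets, with $\delta<1/2$. Let $n_S$ be its expected number of queries of $S$ on the first instance. Let $\mathrm{KL}_S$ be the Kullback–Leibler divergence of the law of $(X_i)_{i\in S}$ under the first instance with respect to its law under the second. Then $\sum_Sn_S\mathrm{KL}_S\ge\ln(1/(2.4\delta))$.

**(F4)** (Gaussian concentration.) A standard Gaussian vector $g\in\mathbb R^r$ satisfies $\mathbb P(|g|>2\sqrt r)\le e^{-r/2}$.

**Lemma 6.** *In model (3) with $m=1$ and $\mu=\Delta e_1$, we have $H\le(2r\max_i|a_i|^2+4K\sigma^2)/\Delta^2$.*

*Proof.* Let $A$ have rows $a_i^\top$, and let $T=[A,\ \sigma I_K]$, so that $\Sigma=TT^\top$. For $y=(e_1-e_i)/\Delta$, the vector $T^\top y$ has two blocks, with squared norms $|a_i|^2/\Delta^2$ and $2\sigma^2/\Delta^2$. By Cauchy–Schwarz, $T^\top yy^\top T\preceq M_0$, where
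$$M_0=\frac2{\Delta^2}\operatorname{diag}\Big(\max_i|a_i|^2\,I_r,\ 2\sigma^2I_K\Big).$$
Hence $M=\Sigma^{-1}TM_0T^\top\Sigma^{-1}$ satisfies $M\succeq yy^\top$ for all $y\in\mathcal Y$. The matrix $T^\top\Sigma^{-1}T$ is an orthogonal projection, so
$$\operatorname{tr}(\Sigma M)=\operatorname{tr}(M_0T^\top\Sigma^{-1}T)\le\operatorname{tr}M_0.\qquad∎$$
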